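\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\vt}{\vartheta}
\newcommand{\T}{\intercal}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{The Minimax Exponent for Unstable AR($p$) Processes with Infinite Variance Innovations and an Unknown Error Filter}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study AR($p$) processes of known order, started at zero, whose roots lie within $O(1/n)$ of fixed unknown points of the unit circle, with any multiplicities. The errors are an unknown invertible moving average of suitably centered i.i.d.\ innovations with tail index $0<\alpha<2$ and norming constants $a_n$. Its coefficients decay at order $j^{-\beta}$, $\beta>1$, in mean square. For innovations with finite Fisher information, the minimax error in the Chan--Wei coordinates is shown to be of order $n^{-\beta}+n^{-1/2}a_n^{-1}$, except that at $\beta=1/2+1/\alpha$ our bounds differ by a factor $n^{o(1)}$. A single estimate, based on Huber clipping at all time scales, attains the upper bounds. It needs neither symmetry nor knowledge of $\alpha$, $\beta$ or the roots. For symmetric innovations and $\beta>1/2+1/\alpha$, a one-step version has the same expansion as an M-estimate that knows the filter, and its Wald statistic is asymptotically chi-square.
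\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be observed from the model
\begin{align}\label{model}
\phi(B)X_t=u_t,\qquad u_t=c(B)\epsilon_t,
\end{align}
in which $B$ denotes the lag operator, $X_t=\epsilon_t=0$ for $t\le0$, and
\[
\phi(z)=1-\phi_1z-\cdots-\phi_pz^p,\qquad c(z)=1+c_1z+c_2z^2+\cdots .
\]
The roots of $\phi$ lie on or near the unit circle and generate the stochastic trends and cycles of the series. The filter $c$ describes the short-run dynamics and is unknown. The innovations are i.i.d.\ with tail index $\alpha\in(0,2)$, so the largest of them has size $a_n=n^{1/\alpha+o(1)}$. We wish to estimate $\Phi=(\phi_1,\ldots,\phi_p)^\T$.

Least squares (LS) estimates a simple unit root at the rate $n$, however heavy the tails are; see Chan and Tran (1989), Phillips (1990), and Chan and Zhang (2012). Cavaliere, Georgiev and Taylor (2016, 2018) develop LS sieve methods for an unknown filter. Knight (1989) discovered that M-estimates in a random walk attain the faster rate $n^{1/2}a_n$. Chan, Peng and Qi (2006), Samarakoon and Knight (2009), and Cavaliere and Georgiev (2013) treat near-unit roots or finitely many additional lags. Sohrabi and Zarepour (2015), whose paper is our starting point, consider repeated and complex unit roots with $c=1$, and find the same gain over LS.

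In applications the short-run dynamics are seldom known up to finitely many parameters, and one would like to know how much of this gain is then left. The existing answers concern particular estimators. The rate $n^{1/2}a_n$ persists when the filter decays quickly (Knight, 1991). For $c_j\sim j^{-\beta}$, sums of bounded functions of $u_t$ obey a central limit theorem if $\beta>2/\alpha$ (Hsing, 1999). If $\max(1,1/\alpha)<\beta<2/\alpha$, they are in general of order $n^{1/(\alpha\beta)+o(1)}$ and have stable limits (Surgailis, 2002; Honda, 2009; Liu, Xiong and Xu, 2023). Chan and Zhang (2009) derive the resulting limits for quantile estimates in a near-integrated AR(1) model. A score of that size lowers the exponent of the rate from $1/2+1/\alpha$ to
\begin{align}\label{old}
1+\frac1\alpha-\frac1{\alpha\beta}.
\end{align}

This paper finds the best exponent that any estimator can have. Under Assumptions A1--A3 below and finite Fisher information, it is
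\begin{align}\label{new}
\min(\beta,\beta_*),\qquad \beta_*=\frac12+\frac1\alpha,
\end{align}
for every $\beta>1$ and every configuration of unit roots. This is strictly larger than \eqref{old} throughout the range $\max(1,1/\alpha)<\beta<2/\alpha$. For $\beta\ne\beta_*$ we obtain the exact order of the minimax error. Our estimate uses only $p$ and the data, and the innovations may be skewed. For symmetric innovations and $\beta>\beta_*$, we also show that ignorance of the filter costs nothing to first order, and we obtain chi-square confidence regions without resampling.

The loss in \eqref{old} has a simple cause. A shock of size $x$ keeps the errors large for about $x^{1/\beta}$ periods. A bounded score limits the contribution of each period, but not the number of periods. We therefore clip single residuals, then sums of two clipped residuals, then sums of two such sums, and so on. The threshold for $m$ periods is roughly $m^{1/2}$. Up to logarithms, this reduces the influence of the shock to
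\[
\min_m\,(m^{1/2}+xm^{1-\beta})\asymp x^{1/(2\beta-1)},
\]
which has finite variance when $\beta>\beta_*$.

Several ingredients have precedents. Recursive robust averaging appears in the remedian of Rousseeuw and Bassett (1990), and multiscale checks on residuals in Davies and Kovac (2001). Our comparison of thresholds is in the spirit of Lepski (1990). The coordinates follow Chan and Wei (1988). Discretized pilots, one-step corrections and two-point bounds are due to Le Cam; see Le Cam and Yang (2000). The term $n^{-\beta}$ in the lower bound quantifies the near observational equivalence discussed by Cochrane (1991), Blough (1992) and Faust (1996).

Section 2 gives the assumptions and defines the clipped sums. Section 3 contains the estimate and the minimax bounds, Section 4 treats inference, and Section 5 concludes. All proofs are in Appendix A.

\section{Preliminaries}
Write $\bar F(x)=P(|\epsilon_1|>x)$ and $a_n=\inf\{x:\bar F(x)\le 1/n\}$.

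\begin{assumption}
(A1) The variables $\epsilon_t$, $t\ge1$, are i.i.d., $\bar F$ is regularly varying with index $-\alpha$, $0<\alpha<2$, and $P(\epsilon_1>x)/\bar F(x)$ converges as $x\to\infty$. Moreover, $\E[\epsilon_1I(|\epsilon_1|\le a_n)]=O(a_n/n)$.
\end{assumption}
\noindent The centering condition holds if $\alpha<1$, if $\alpha>1$ and $\E\epsilon_1=0$, or if $\epsilon_1$ is symmetric.

Fix a real polynomial of degree $p$ with all its roots on the unit circle,
\[
\phi_0(z)=\prod_{\theta\in\Theta}(1-e^{i\theta}z)^{m_\theta},
\]
where the frequencies $\theta\in\Theta$ are distinct modulo $2\pi$. Fix also $M>0$, $C_0>0$, $0<\kappa<1$ and $\beta>1$.

\begin{assumption}
(A2) $\phi$ belongs to the class $\mathcal P_n$ of real polynomials of the form
$\prod_{\theta\in\Theta}\prod_{j=1}^{m_\theta}(1-\zeta_{\theta j}z)$ with $|\zeta_{\theta j}-e^{i\theta}|\le M/n$.
\end{assumption}

\begin{assumption}
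(A3) $c$ belongs to the class $\mathcal C_\beta$ of real filters with $c_0=1$,
\[
\sum_{j\ge m}c_j^2\le C_0m^{1-2\beta}\quad(m\ge1),\qquad |c(z)|\ge\kappa\quad(|z|\le1).
\]
\end{assumption}
\noindent The decay condition covers $c_j=O(j^{-\beta})$. We call the $\zeta_{\theta j}$ the inverse roots of $\phi$. The law of $\epsilon_1$ is fixed throughout. Every $O_p$, $o_p$ and limit statement is meant to hold along every sequence of pairs $(\phi,c)\in\mathcal P_n\times\mathcal C_\beta$, and hence uniformly over these classes.

With repeated roots, different linear combinations of the coefficients have different rates. The following norm accounts for this. For $v\in\mathbb C^p$, put $f_v(z)=v_1z+\cdots+v_pz^p$, expand in partial fractions, and define
\begin{align}\label{norm}
\frac{f_v(z)}{\phi_0(z)}=\sum_{\theta\in\Theta}\sum_{j=1}^{m_\theta}\frac{h_{\theta j}z^j}{(1-e^{i\theta}z)^j},\qquad
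\|v\|_n^2=\sum_{\theta,j}n^{2j-2}|h_{\theta j}|^2 .
\end{align}
If all roots are simple, this norm does not depend on $n$. We write $\mathbf x_t=(X_{t-1},\ldots,X_{t-p})^\T$.

We now define the clipped sums. Let $\nu=2^L$ be the largest power of two not exceeding $n/4$, and let $y=(y_t)$ be a complex sequence indexed by $\{1,\ldots,\nu\}$ or by $\{1,\ldots,n\}$. A \emph{block} of level $\ell\in\{0,\ldots,L\}$ is a set of integers $(k2^\ell,(k+1)2^\ell]$ contained in the index set. Given $\lambda>0$, the thresholds are
\[
\tau_\ell=\lambda\,2^{\ell/2}\omega_\ell,\qquad \omega_\ell=1+\min(\ell,L-\ell).
\]
Let $\clip_\tau(w)=w\min(1,\tau/|w|)$ be the Huber function on $\mathbb C$. For a block $I$ of level $\ell\ge1$ with halves $I'$ and $I''$, set
\begin{align}\label{H}
H_{\{t\}}(y)=\clip_{\tau_0}(y_t),\qquad H_I(y)=\clip_{\tau_\ell}\big(H_{I'}(y)+H_{I''}(y)\big).
\end{align}
A time $t$ is \emph{clipped} for $y$ if it lies in a block $I$, of some level $\ell$, with $|H_I(y)|=\tau_\ell$. It is \emph{nearly clipped} if it lies in one with $|H_I(y)|\ge\tau_\ell/2$.

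\section{The optimal rate for AR($p$)}
The estimate chooses the coefficients whose residuals need the least clipping. It is built in three steps.
\begin{enumerate}[(i)]
\item Regress $X_t$ on $\mathbf x_t$ by LS. Round the arguments of the inverse roots of the fitted polynomial to multiples of $2\pi/n$. By any fixed rule, select a maximal subset $\hat\Theta$ of these values whose members are at least $n^{-1/2}$ apart modulo $2\pi$.
\item For a sequence $y$, put $(\nabla y)_t=y_{t+3\nu}-y_{t+\nu}$, $1\le t\le\nu$. This operation serves to symmetrize the errors. For $\Phi'\in\mathbb R^p$ and $\vt\in\hat\Theta$, compute the fraction of times that are clipped for
\[
y_t=e^{-i\vt t}\big\{(\nabla X)_t-\Phi'^{\T}(\nabla\mathbf x)_t\big\},\qquad 1\le t\le\nu .
\]
Let $Q_\lambda(\Phi')$ be the largest of these fractions over $\vt\in\hat\Theta$.
\item With the convention $e^{-1/0}=0$, let $\hat\Phi$ minimize
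\begin{align}\label{crit}
\Lambda(\Phi')=\max_{\lambda=1,2,4,\ldots}\lambda\exp\{-1/Q_\lambda(\Phi')\}.
\end{align}
\end{enumerate}
Since $Q_\lambda=0$ for large $\lambda$, locally uniformly in $\Phi'$, the function $\Lambda$ is finite and upper semicontinuous. It takes only finitely many values below any bound. Its minimizers therefore form a nonempty open set, and the first minimizer in an enumeration of $\mathbb Q^p$ is a measurable choice. Put
\[
r_n=n^{-\beta}+n^{-1/2}a_n^{-1}.
\]

\begin{theorem}\label{T1}
Under model \eqref{model} and A1--A3, if $\beta\ne\beta_*$, then
\[
\|\hat\Phi-\Phi\|_n=O_p(r_n).
\]
If $\beta=\beta_*$, then $\|\hat\Phi-\Phi\|_n=O_p(n^\eta r_n)$ for every $\eta>0$.
\end{theorem}

\begin{theorem}\label{T2}
Assume A1, and let $\epsilon_1$ have a density with finite Fisher information for location. There is $\eta>0$ such that, in model \eqref{model},
\[
\liminf_{n\to\infty}\ \inf_{\check\Phi}\ \sup_{(\phi,c)\in\mathcal P_n\times\mathcal C_\beta}P\big(\|\check\Phi-\Phi\|_n\ge\eta r_n\big)\ge\frac13 .
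\]
The infimum is over all estimators, including those that know $\phi_0$, $\beta$ and the innovation law. With $n^{-\beta}$ in place of $r_n$, no density is needed.
\end{theorem}
\noindent\textbf{Proof.} See Appendix A.

\begin{example}
Let $p=2$, $\beta\ne\beta_*$ and $\Delta_j=\hat\phi_j-\phi_j$. Theorem \ref{T1} gives the following.
\begin{enumerate}[(i)]
\item If $\phi_0(z)=1-2z\cos\theta+z^2$ with $0<\theta<\pi$, or if $\phi_0(z)=1-z^2$, then $\Delta_1$ and $\Delta_2$ are $O_p(r_n)$.
\item If $\phi_0(z)=(1-z)^2$, then $\Delta_1=O_p(r_n)$ and $\Delta_1+\Delta_2=O_p(r_n/n)$.
\item If $\phi_0(z)=(1+z)^2$, then $\Delta_1=O_p(r_n)$ and $\Delta_1-\Delta_2=O_p(r_n/n)$.
\end{enumerate}
For $\beta>\beta_*$, these are the rates that Sohrabi and Zarepour (2015) give for independent errors. For Cauchy innovations and $\beta=8/5$, the exponent is $1$ for LS, $11/8$ in \eqref{old}, and $3/2$ for $\hat\Phi$.
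\end{example}

\begin{remark}
The exponent \eqref{new} exceeds one for all $\alpha<2$ and $\beta>1$, so a polynomial gain over LS always remains. In particular, for $p=1$ and $\phi_0(z)=1-z$, the local-to-unity parameter $n(\phi_1-1)$ is estimated consistently, uniformly over $\mathcal C_\beta$.
\end{remark}

\section{Inference}
If the filter were known, one could form $\tilde X_t=c(B)^{-1}X_t$, which satisfies $\phi(B)\tilde X_t=\epsilon_t$, and apply an ordinary M-estimate with regressors $\tilde{\mathbf x}_t=c(B)^{-1}\mathbf x_t$. We now reproduce this infeasible procedure under a further assumption.

\begin{assumption}
(A4) The innovations are symmetric. The score $\psi$ is odd and bounded and has a bounded Lipschitz derivative. Also, $\sigma_1=\E\psi'(\epsilon_1)\ne0$ and $\sigma_2=\E\psi^2(\epsilon_1)>0$.
\end{assumption}
\noindent One may take $\psi=\tanh$. For Student innovations one may also take their likelihood score.

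Let $\hat u_t=X_t-\hat\Phi^\T\mathbf x_t$ and $\hat\gamma(h)=\sum_{t=1}^{n-h}\hat u_t\hat u_{t+h}$. Let $\hat\pi(z)=1+\hat\pi_1z+\cdots$ be the Yule--Walker polynomial of order $k_n=\lceil\exp\sqrt{\log n}\,\rceil$ computed from $\hat\gamma$. Put
\[
e_t=\hat\pi(B)\hat u_t,\quad \hat{\mathbf x}_t=\hat\pi(B)\mathbf x_t,\quad
\hat\sigma_1=\frac1n\sum_{t=1}^n\psi'(e_t),\quad\hat\sigma_2=\frac1n\sum_{t=1}^n\psi^2(e_t).
\]
Take $\lambda=\log n$ in \eqref{H}. Let $J$ run over the blocks in $\{1,\ldots,n\}$ of the largest level $\ell_*\le L$ with $2^{\ell_*}\le n/\log n$. Define
\begin{align}
S_n&=\sum_{\vt\in\hat\Theta}\sum_J\Big(\frac1{|J|}\sum_{t\in J}e^{-i\vt t}\hat{\mathbf x}_t\Big)\,H_J\big((e^{i\vt t}\psi(e_t))_t\big),\label{score}\\
\hat\Phi^{(1)}&=\hat\Phi+\Big(\hat\sigma_1\sum_{t=1}^n\hat{\mathbf x}_t\hat{\mathbf x}_t^\T\Big)^{-1}\operatorname{Re}S_n .\label{onestep}
\end{align}

\begin{theorem}\label{T3}
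Under model \eqref{model} and A1--A4, if $\beta>\beta_*$, then
\begin{align}\label{oracle}
\Big\|\hat\Phi^{(1)}-\Phi-\Big(\sigma_1\sum_{t=1}^n\tilde{\mathbf x}_t\tilde{\mathbf x}_t^\T\Big)^{-1}\sum_{t=1}^n\tilde{\mathbf x}_t\psi(\epsilon_t)\Big\|_n=o_p(n^{-1/2}a_n^{-1})
\end{align}
and
\begin{align}\label{wald}
\frac{\hat\sigma_1^2}{\hat\sigma_2}\,(\hat\Phi^{(1)}-\Phi)^\T\Big(\sum_{t=1}^n\hat{\mathbf x}_t\hat{\mathbf x}_t^\T\Big)(\hat\Phi^{(1)}-\Phi)\ \overset d\to\ \chi^2_p .
\end{align}
The confidence ellipsoids given by \eqref{wald} have $\|\cdot\|_n$-diameter $O_p(n^{-1/2}a_n^{-1})$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix A.

\begin{remark}
The linear term in \eqref{oracle} is the usual expansion of the M-estimate based on $\tilde X_t$. For $\beta<\beta_*$, Theorem \ref{T2} shows that no estimator satisfies \eqref{oracle} uniformly. Thus the threshold in Theorem \ref{T3} cannot be lowered.
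\end{remark}

\section{Conclusion}
The fast rate $n^{1/2}a_n$ for unit roots does not require a parametric model of the short-run dynamics. Under A1--A3, it is attainable when $\beta>1/2+1/\alpha$, and the best rate falls to $n^\beta$ when $\beta<1/2+1/\alpha$. The condition $\beta>2/\alpha$ in the classical theory is therefore a limitation of ordinary bounded scores, and not of the information in the data.

Some questions remain. At $\beta=\beta_*$ we have determined only the exponent. The expansion \eqref{oracle} is proved only for symmetric innovations. The criterion \eqref{crit} is not convex, and we have not studied its computation or its behavior in small samples.

\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}
Put $b=\beta-1/2$ and $\lambda_n=\max(1,a_nn^{-b})$. Then $r_n\asymp\lambda_nn^{-1/2}a_n^{-1}$, and $\beta>\beta_*$ is equivalent to $\alpha b>1$. Constants $C$ do not depend on $n$, $\lambda$ or $(\phi,c)$, and $n$ is taken large. By the Cauchy--Schwarz inequality on dyadic ranges, A3 gives a constant $K_0\ge1$ with
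\begin{align}\label{tail}
\sum_{j\ge m}|c_j|\le K_0(1+m)^{1-\beta},\qquad m\ge0 .
\end{align}

We use three standard facts. First, by the theorems of Karamata and Potter (Bingham, Goldie and Teugels, 1987), for $0<\alpha_1<\alpha<\alpha_2$, $w>0$ and $x\ge1$,
\begin{align}\label{RV}
\E\min(1,\epsilon_1^2/w^2)\le C\bar F(w),\qquad \bar F(wx)\le C\max(w^{-\alpha_1},w^{-\alpha_2})\bar F(x).
\end{align}
Second, $P(\max_{t\le n}|\epsilon_t|>Ra_n)\le R^{-\alpha}+o(1)$. To prove a bound in probability, we may therefore replace $\epsilon_t$ by $\epsilon_tI(|\epsilon_t|\le Ra_n)$ with $R$ fixed. We call this \emph{truncation}. By A1 and Karamata's theorem, the truncated variables satisfy
\begin{align}\label{trunc}
|\E\epsilon_t|\le C_Ra_n/n,\qquad \E|\epsilon_t|^q\le C_Ra_n^q/n\quad\text{for fixed }q>\alpha.
\end{align}
Third, let $U$ be a bounded function of independent variables, and let $U^{(s)}$ be its value when the $s$th variable is set to zero. The Efron--Stein inequality gives $\E|U-\E U|^2\le\sum_s\E|U-U^{(s)}|^2$; see Boucheron, Lugosi and Massart (2013, Theorem 3.1).

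The first two lemmas concern the clipped sums, and the next three concern the regressors.

\begin{lemma}\label{L1}
Each $H_I$ is odd, and the following hold for any sequences $y,y'$.
\begin{enumerate}[(a)]
\item If $I$ is partitioned into blocks $J$, then $|H_I(y)-H_I(y')|\le\sum_J|H_J(y)-H_J(y')|$. For $J$ of level $\ell$, the summand is at most $\min(2\tau_\ell,\sum_{t\in J}|y_t-y_t'|)$.
\item If $\mathcal E$ is the set of times clipped for $y$ or for $y'$, then
\[
\Big|H_I(y)-H_I(y')-\sum_{t\in I}(y_t-y_t')\Big|\le2\sum_{t\in I\cap\mathcal E}|y_t-y_t'| .
\]
\item A time clipped for $y'$ is either nearly clipped for $y$, or lies in a block $I$, of some level $\ell$, with $\sum_{t\in I}|y_t-y_t'|>\tau_\ell/2$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} The map $\clip_\tau$ is odd, $1$-Lipschitz and bounded by $\tau$. Induction gives oddness and (a), and (c) follows from (a). For (b), let $J_1,J_2,\ldots$ be the maximal subblocks of $I$ at which the threshold is reached for $y$ or $y'$. Clipping is inactive at every subblock not contained in one of them. Hence $H_I(y)=\sum_kH_{J_k}(y)+\sum_{t\in I\setminus\bigcup J_k}y_t$, and the same holds for $y'$. Subtract and apply (a) to each $J_k$. \hfill$\square$

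\begin{lemma}\label{L2}
Let $d_j=0$ for $j<0$, let $\sum_{j\ge m}|d_j|\le K(1+m)^{1-\beta}$ for $m\ge0$, and let $\lambda\ge K$. Define
\begin{align*}
D_{I,s}(x)&=\sup\big\{|H_I(y)-H_I(y')|:\ |y_t-y_t'|\le x|d_{t-s}|\text{ for all }t\big\},\\
V_\ell&=\tau_\ell^{-2}\max_{I\text{ of level }\ell}\ \sum_{s>-n}\E D_{I,s}(|\epsilon_1|)^2,\qquad
\Psi(x)=\sum_{k=0}^L\omega_k^22^k\bar F(x2^{kb}).
\end{align*}
Then $\sum_{\ell=0}^LV_\ell\le C\Psi(\lambda/K)$, with $C$ independent of $K$. If $\beta\ne\beta_*$, then $\Psi(x\lambda_n)\le Cx^{-\alpha/2}$ for all $x\ge1$.
\end{lemma}
\noindent\textbf{Proof.} By scaling, take $K=1$. Let $I=(a,a+2^\ell]$. Indices $s>a+2^\ell$ contribute nothing.

Consider first the $2^{\ell+1}$ indices with $a-2^\ell<s\le a+2^\ell$. For $k\le\ell$, the times $s,\ldots,s+2^k-1$ meet at most two blocks of level $k$. Lemma \ref{L1}(a) yields
\[
D_{I,s}(x)\le\min\big\{x,\ 2\tau_\ell,\ 4\tau_k+x2^{k(1-\beta)}\big\}.
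\]
The last expression is at most $C\tau_k$ when $x\le\lambda2^{(k+1)b}$. For $x>\lambda$, use the largest $k\le\ell$ with $x>\lambda2^{kb}$. This gives
\[
D_{I,s}(x)^2\le\min(x,\lambda)^2+C\sum_{k\le\ell}\tau_k^2I(x>\lambda2^{kb}).
\]
By \eqref{RV}, the expectation at $x=|\epsilon_1|$ is at most $C\lambda^2\Psi(\lambda)$. These indices thus contribute at most $C\Psi(\lambda)\omega_\ell^{-2}$ to $V_\ell$, and $\sum_\ell\omega_\ell^{-2}\le4$.

Next consider the indices with $2^k\le a-s<2^{k+1}$, where $\ell\le k\le L+3$. Write $\sum_{t\in I}|d_{t-s}|=\rho_s2^{k(1-\beta)}$. Each lag involved exceeds $2^k$ and occurs for at most $2^\ell$ values of $s$. Hence $\rho_s\le1$ and $\sum_s\rho_s\le2^\ell$. Choose $\alpha/2<\alpha_1<\min(1,\alpha)$ and $\alpha<\alpha_2<2\alpha_1$. For $\rho_s>0$, Lemma \ref{L1}(a) and \eqref{RV} give
\[
\tau_\ell^{-2}\E D_{I,s}(|\epsilon_1|)^2\le C\bar F\big(\lambda2^{kb}2^{(\ell-k)/2}/\rho_s\big)\le C\rho_s^{\alpha_1}2^{\alpha_2(k-\ell)/2}\bar F(\lambda2^{kb}).
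\]
By concavity, $\sum_s\rho_s^{\alpha_1}\le2^k2^{-\alpha_1(k-\ell)}$. The contribution to $V_\ell$ is therefore at most
\[
C2^k\bar F(\lambda2^{kb})\,2^{-(\alpha_1-\alpha_2/2)(k-\ell)} .
\]
Sum over $\ell\le k$ and then over $k$. The terms with $k>L$ are bounded by a multiple of $2^L\bar F(\lambda2^{Lb})$, so the total is at most $C\Psi(\lambda)$.

It remains to bound $\Psi$. If $\alpha b>1$, take $\max(1/b,\alpha/2)<\alpha_1<\alpha$. Then
\[
\Psi(x\lambda_n)\le Cx^{-\alpha_1}\sum_k(1+k)^22^{k(1-b\alpha_1)}\le Cx^{-\alpha/2}.
\]
If $\alpha b<1$, take $\alpha<\alpha_2<1/b$ and apply \eqref{RV} at the point $a_n$. Then
\[
\Psi(x\lambda_n)\le Cx^{-\alpha/2}\sum_{k\le L}(1+L-k)^2(2^k/n)^{1-b\alpha_2}\le Cx^{-\alpha/2}.
\]
\hfill$\square$

\begin{lemma}\label{L3}
For $\phi\in\mathcal P_n$, the expansion
\begin{align}\label{newton}
\frac{f_v(z)}{\phi(z)}=\sum_{\theta,j}g_{\theta j}\,\frac{n^{1-j}z^j}{\prod_{k\le j}(1-\zeta_{\theta k}z)}
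\end{align}
defines a linear bijection $v\mapsto g$ of $\mathbb C^p$, with $C^{-1}\|v\|_n\le|g|\le C\|v\|_n$. If $\|v\|_n=O(1/n)$, then $\phi-f_v$ has $m_\theta$ inverse roots within $O(1/n)$ of each $e^{i\theta}$. If $\phi=\phi_0$ and $\|v\|_n=o(1/n)$, they are within $o(1/n)$.
\end{lemma}
\noindent\textbf{Proof.} Partial fractions in the variable $1/z$ give the bijection. Put $\chi_{\theta k}=n(\zeta_{\theta k}-e^{i\theta})$, so that $|\chi_{\theta k}|\le M$. On the circle $1/z=e^{i\theta}+w/n$, $|w|=R>M$, we have
\[
\frac{f_v(z)}{\phi(z)}=n\sum_j\frac{g_{\theta j}}{\prod_{k\le j}(w-\chi_{\theta k})}+O(|g|).
\]
Take $R=M+1$. The displayed functions of $w$ are linearly independent for every choice of the $\chi_{\theta k}$. By compactness, the maximum of $|f_v/\phi|$ over all these circles is comparable to $n|g|$. In the same way, the maximum of $|f_v/\phi_0|$ is comparable to $n\|v\|_n$. Since $|\phi/\phi_0|$ is bounded above and away from zero on the circles, the two norms are equivalent.

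If $n|g|$ is bounded, then $|f_v/\phi|<1$ on the circles for a large fixed $R$. If $\phi=\phi_0$ and $n|g|\to0$, this holds for every fixed $R>0$. Rouch\'e's theorem completes the proof. \hfill$\square$

\medskip
Define $Z_t\in\mathbb C^p$, with subvectors $Z_t^\theta\in\mathbb C^{m_\theta}$, and $Y_t\in\mathbb C^p$ by
\[
Z_t^{\theta j}=a_n^{-1}n^{1-j}B^j\prod_{k\le j}(1-\zeta_{\theta k}B)^{-1}\epsilon_t,\qquad Y_t=c(B)Z_t .
\]
Write the bijection in \eqref{newton} as $v=a_nG^\T g$, with $G$ nonrandom and invertible. Then
\begin{align}\label{G}
Y_t=G\mathbf x_t,\qquad Z_t=G\tilde{\mathbf x}_t,\qquad v^\T\mathbf x_t=a_ng^\T Y_t .
\end{align}
A star denotes the conjugate transpose. Since $\phi_0$ is real, $\|\bar v\|_n=\|v\|_n$. Lemma \ref{L3} and duality therefore give
\begin{align}\label{conj}
|(G^*)^{-1}v|\asymp a_n\|v\|_n,\qquad |G\bar s|\le C|Gs|\qquad(v,s\in\mathbb C^p).
\end{align}

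\begin{lemma}\label{L4}
Fix $K>0$ and $\max(1,\alpha)<q<2$. Let $\vt_\theta$ be nonrandom with $|\vt_\theta-\theta|\le K/n$. Put $A_t^\theta=e^{-i\vt_\theta t}Z_t^\theta$ and $\osc_JA=\max_{s,t\in J}|A_t-A_s|$.
\begin{enumerate}[(a)]
\item $\max_{t\le n}(|Z_t|+|Y_t|)=O_p(1)$. For any nonrandom sequence of levels $\ell$, the sum of $\osc_JA$ over the blocks of level $\ell$ is $O_p((n/2^\ell)^{1-1/q})$.
\item For each $\eta>0$ there are $\kappa_1>0$ and a power of two $N$ such that, for large $n$, with probability at least $1-\eta$,
\[
\sum_{\theta\in\Theta}\sum_J\Big|\sum_{t\in J}e^{-i\vt_\theta t}g^\T(\nabla Y)_t\Big|\ge\kappa_1n|g|\qquad\text{for all }g\in\mathbb C^p .
\]
Here $J$ runs over the $N$ blocks of equal length that partition $\{1,\ldots,\nu\}$.
\item The inverses of $n^{-1}\sum_{t\le n}Y_tY_t^*$ and $n^{-1}\sum_{t\le n}Z_tZ_t^*$ are $O_p(1)$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} (a) Fix $\theta$ and write $\vt=\vt_\theta$. Let $T_t=a_n^{-1}\sum_{s\le t}e^{-i\vt s}\epsilon_{s-1}$, and let $\mathbf e_1$ be the first coordinate vector. Then
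\begin{align}\label{rec}
A^\theta_t-A^\theta_{t-1}=n^{-1}\mathsf K_nA^\theta_{t-1}+(T_t-T_{t-1})\mathbf e_1 .
\end{align}
The matrix $\mathsf K_n$ is bounded and lower bidiagonal, with diagonal entries $n(\zeta_{\theta j}e^{-i\vt}-1)$ and subdiagonal entries $e^{-i\vt}$. By Gronwall's inequality, $\max|A^\theta_t|\le C\max|T_t|$. Hence, for every interval $J$,
\[
\osc_JA^\theta\le\osc_JT+C|J|n^{-1}\max|T_t| .
\]
After truncation, \eqref{trunc} and the inequalities of Doob and von Bahr--Esseen give $\E\osc_JT\le C(|J|/n)^{1/q}$. The same bound follows for $A$, and this proves (a). It also shows that $n^{-1}\sum_t|A_t-A_{t-1}|=o_p(1)$.

(b) We first show that, for each $\theta$,
\begin{align}\label{nondeg}
\inf_{|h|=1}\frac1n\sum_{t\le\nu}|h^\T(\nabla Z^\theta)_t|\quad\text{is bounded away from zero in probability.}
\end{align}
This statement does not involve $\vt$, so take $\vt=\theta$. It suffices to consider subsequences along which $\mathsf K_n\to\mathsf K$, $\nu/n\to\upsilon\in[1/8,1/4]$, $e^{i\theta\nu}\to\varsigma$, and $na_n^{-1}\E[\epsilon_1I(|\epsilon_1|\le a_n)]$ converges.

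The phases $e^{-i\theta t}$ are equidistributed in the closed group that they generate. Hence the points $(t/n,e^{-i\theta t}\epsilon_{t-1}/a_n)$ converge, away from zero in the second coordinate, to a Poisson process that is homogeneous in time and has infinite intensity. By Kolmogorov's inequality and Karamata's theorem, the centered sums of the jumps below $\delta$ are negligible as $n\to\infty$ and then $\delta\to0$. As in Resnick (1986, Proposition 3.4), $T_{[n\cdot]}$ converges in $D[0,1]$ to a complex L\'evy process $T(\cdot)$ with jumps in every interval.

Pass to an almost surely convergent version. By \eqref{rec}, $A^\theta_{[n\cdot]}$ converges boundedly and almost everywhere to the solution of $dA=\mathsf KA\,ds+\mathbf e_1dT$, $A(0)=0$. The quantity in \eqref{nondeg} then converges to
\[
\min_{|h|=1}\int_0^\upsilon|h^\T A^\circ(s)|\,ds,\qquad A^\circ(s)=\varsigma^3A(s+3\upsilon)-\varsigma A(s+\upsilon).
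\]
The process $A^\circ$ solves the same equation, driven by a difference of two independent L\'evy processes. That difference almost surely has a jump in $(0,\upsilon)$. Suppose the integral vanishes for some $h$, so that $h^\T A^\circ\equiv0$ on $[0,\upsilon)$. The jump forces $h^\T\mathbf e_1=0$, and the equation then gives $h^\T\mathsf KA^\circ\equiv0$. By repetition, $h^\T\mathsf K^j\mathbf e_1=0$ for all $j$. The subdiagonal of $\mathsf K$ has no zero entry, so $h=0$. This proves \eqref{nondeg}.

Return to general $\vt_\theta$. We have $Y_t^\theta=e^{i\vt_\theta t}\sum_kc_ke^{-i\vt_\theta k}A^\theta_{t-k}$. By \eqref{tail} and the bounds in the proof of (a),
\[
\frac1n\sum_{t\le n}|Y_t^\theta-c(e^{-i\vt_\theta})Z_t^\theta|\le\sum_k|c_k|\,\frac1n\sum_{t\le n}|A_t-A_{t-k}|=o_p(1).
\]
Make this replacement in the sum in (b), and then freeze $A$ at the first point of each block of length $\nu/N$. By (a), freezing costs $n|g|O_p(N^{-1/q})$, uniformly in $N$. Terms involving two different frequencies become bounded geometric sums on each block. Undoing the freezing in the remaining terms, we find that the sum in (b) is at least
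\[
\kappa\sum_\theta\sum_{t\le\nu}|g_\theta^\T(\nabla Z^\theta)_t|-n|g|\big\{O_p(N^{-1/q})+o_p(1)\big\}.
\]
The error terms in braces do not depend on $g$. Now use \eqref{nondeg} and take $N$ large.

(c) The sum in (b) is at most $p\sum_{t\le n}|g^\T Y_t|$, so the Cauchy--Schwarz inequality gives the claim for $Y$. Taking $c=1$ gives it for $Z$. \hfill$\square$

\begin{lemma}\label{L5}
For each $\eta>0$ there is $K$ such that, for large $n$, with probability at least $1-\eta$, the set $\hat\Theta$ consists of exactly one point within $K/n$ of each $\theta\in\Theta$, modulo $2\pi$.
\end{lemma}
\noindent\textbf{Proof.} The coefficients of $\epsilon_1,\ldots,\epsilon_n$ in $a_nY_t$, $t\le n$, are uniformly bounded, and $c$ is summable. Hence $a_n\sum_tY_tu_t$ is a quadratic form in the innovations with uniformly bounded coefficients. Truncate, and split each innovation into its mean and its centered part. By \eqref{trunc}, the constant and diagonal terms are $O(a_n^2)$ in $L^1$, and the linear and off-diagonal terms are $O(a_n^2)$ in $L^2$. Thus $\sum_tY_tu_t=O_p(a_n)$.

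The LS error equals $G^*(\sum_tY_tY_t^*)^{-1}\sum_tY_tu_t$. By Lemma \ref{L4}(c) and \eqref{conj}, its $\|\cdot\|_n$-norm is $O_p(1/n)$. Lemma \ref{L3} and the definition of $\hat\Theta$ give the result. \hfill$\square$

\medskip
Only a bounded number of multiples of $2\pi/n$ lie within $K/n$ of $\Theta$. By Lemma \ref{L5} and a union bound, estimates in probability proved for nonrandom frequencies $\vt_\theta$ also hold for $\hat\Theta$. We use this without further comment.

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.} The case $\beta=\beta_*$ follows from the others, because $\mathcal C_\beta\subset\mathcal C_{\beta'}$ for $1<\beta'<\beta$ and $\hat\Phi$ does not depend on $\beta$. Assume $\beta\ne\beta_*$.

\emph{Step 1: the criterion at the true parameter.} For $1\le t\le\nu$, write $(\nabla u)_t=u_t^\circ+w_t$, where
\[
u_t^\circ=\sum_{s=1-\nu}^tc_{t-s}(\epsilon_{s+3\nu}-\epsilon_{s+\nu}),\qquad w_t=\sum_{s=1}^{2\nu}c_{t+3\nu-s}\epsilon_s .
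\]
All lags in $w_t$ exceed $\nu$. After truncation, A3, \eqref{tail} and \eqref{trunc} give
\[
\E w_t^2\le C\big\{a_n^2n^{-1}n^{1-2\beta}+(a_nn^{-1}n^{1-\beta})^2\big\}\le Ca_n^2n^{-2\beta}.
\]
For the original variables, it follows that $W:=\sum_{t\le\nu}|w_t|=O_p(a_nn^{1-\beta})=O_p(\lambda_nn^{1/2})$.

Fix a nonrandom $\vt$ and put $y^\circ_t=e^{-i\vt t}u_t^\circ$. The differences $\epsilon_{s+3\nu}-\epsilon_{s+\nu}$, $-\nu<s\le\nu$, are independent and symmetric. Since $H_I$ is odd, $\E H_I(y^\circ)=0$. Apply the Efron--Stein inequality to $\epsilon_1,\ldots,\epsilon_{4\nu}$. With $d=c$ in Lemma \ref{L2}, it gives $\E|H_I(y^\circ)|^2\le2V_\ell\tau_\ell^2$ for each block of level $\ell$. Let $Q^\circ_\lambda$ be the fraction of times that are nearly clipped for $y^\circ$. Chebyshev's inequality and Lemma \ref{L2} yield
\[
\E Q_\lambda^\circ\le8\sum_\ell V_\ell\le C(\lambda/\lambda_n)^{-\alpha/2},\qquad\lambda\ge K_0\lambda_n .
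\]
At most $2W/\tau_\ell$ blocks of level $\ell$ have $\sum_{t\in I}|w_t|>\tau_\ell/2$. By Lemma \ref{L1}(c), the fraction of times clipped for $e^{-i\vt t}(\nabla u)_t$ is at most
\[
Q_\lambda^\circ+\frac1\nu\sum_{\ell\le L}\frac{2^{\ell+1}W}{\tau_\ell}\le Q_\lambda^\circ+\frac{CW}{\lambda n^{1/2}} .
\]
Summing over powers of two, we obtain
\[
U:=1+\sum_{\lambda\ge K_0\lambda_n}(\lambda/\lambda_n)^{\alpha/4}Q_\lambda(\Phi)=O_p(1).
\]
Consequently,
\begin{align}\label{Lam}
\Lambda(\hat\Phi)\le\Lambda(\Phi)\le\lambda_n\max\Big\{K_0,\ \sup_{x>0}x\exp(-x^{\alpha/4}/U)\Big\}=O_p(\lambda_n).
\end{align}

\emph{Step 2: identification.} By \eqref{Lam} and Lemmas \ref{L4} and \ref{L5}, we can fix $K_1\ge1$, $\kappa_1$ and $N$ so that three events hold together with probability as close to one as we please: $\Lambda(\Phi)\le K_1\lambda_n$; $\max_t|(\nabla Y)_t|\le K_1$; and the inequality in Lemma \ref{L4}(b) holds for $\hat\Theta$. We work on their intersection.

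Put $\delta=\kappa_1/(8pK_1)$, and let $\lambda$ be the smallest power of two with $\lambda\ge K_1e^{1/\delta}\lambda_n$. By \eqref{crit}, both $Q_\lambda(\Phi)$ and $Q_\lambda(\hat\Phi)$ are at most $\delta$. Let $g$ correspond to $v=\hat\Phi-\Phi$ in \eqref{newton}. By \eqref{G}, the two residual sequences in step (ii) of Section 3 differ by $a_ne^{-i\vt t}g^\T(\nabla Y)_t$. At most $2\delta\nu$ times are clipped for one or the other. Apply Lemma \ref{L1}(b) on the $N$ blocks of level $\ell=L-\log_2N$, and sum over $\vt\in\hat\Theta$. This gives
\[
\kappa_1na_n|g|\le p\big(2N\tau_\ell+4\delta\nu K_1a_n|g|\big).
\]
The second term on the right contributes at most half of the left side. Also, $\tau_\ell\le\lambda n^{1/2}(1+\log_2N)$. Hence $|g|\le C\lambda_nn^{-1/2}a_n^{-1}$, and Lemma \ref{L3} completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.} Let $\Phi_0$ be the coefficient vector of $\phi_0$. We compare $\Phi_0$ with $\Phi_0+v$, where $v$ is real and $\|v\|_n=o(1/n)$. By Lemma \ref{L3}, $\phi_0-f_v\in\mathcal P_n$. Suppose that the two laws of the data are within $1/3$ in total variation. Then every estimator has error at least $\|v\|_n/2$ with probability at least $1/3$ under one of them. It is enough to arrange this for each term of $r_n$ separately.

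First let $\|v\|_n=\eta n^{-\beta}$. By \eqref{norm}, the first $n$ Taylor coefficients of $f_v/\phi_0$ are bounded by $p^{1/2}\|v\|_n$. Let $c'$ be the Taylor polynomial of degree $n-1$ of $1-f_v/\phi_0$. Then
\[
\sum_{j\ge1}c_j'^2\le p\eta^2n^{1-2\beta},\qquad\sum_{j\ge1}|c_j'|\le p^{1/2}\eta n^{1-\beta}.
\]
Hence $c'\in\mathcal C_\beta$ for small $\eta$. The series $c'/(\phi_0-f_v)$ and $1/\phi_0$ agree up to degree $n-1$. The pairs $(\phi_0-f_v,c')$ and $(\phi_0,1)$ therefore generate the same observations.

Now let $\|v\|_n=\eta n^{-1/2}a_n^{-1}$, and take $c=1$ in both models. Under the first law $P$ we have $\phi_0(B)X_t=\epsilon_t$. Under the second law $P'$ we have $\phi_0(B)X_t=\epsilon_t+v^\T\mathbf x_t$. Let $P''$ be the law obtained by setting the shift $v^\T\mathbf x_t$ to zero whenever its modulus exceeds $(\eta/n)^{1/2}$.

If $\mathcal I$ is the Fisher information, the innovation density and its shift by $m$ have Hellinger affinity at least $1-\mathcal Im^2/8$. By successive conditioning, $P$ and $P''$ have affinity at least $1-\mathcal I\eta/8$. Thus $d_{TV}(P,P'')\le(\mathcal I\eta)^{1/2}/2$. The laws $P'$ and $P''$ agree on the event $\mathcal A=\{\max_t|v^\T\mathbf x_t|\le(\eta/n)^{1/2}\}$. By \eqref{G},
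\[
d_{TV}(P,P')\le2d_{TV}(P,P'')+P(\mathcal A^c)\le(\mathcal I\eta)^{1/2}+P\big(\max_t|Z_t|>\eta^{-1/2}\big).
\]
By Lemma \ref{L4}(a), this is below $1/3$ for small $\eta$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.} Fix $1/\alpha<b_2<b_1<b$ and $\max(1/b_2,\alpha/2)<q_0<\alpha$. Put $\delta_n=k_n^{b_2-b_1}$. Then $k_n=n^{o(1)}$, and $\delta_n$ tends to zero faster than every power of $1/\log n$.

\emph{Step 1: the fitted filter.} For a power series $f=\sum_jf_jz^j$, let $|f|_s^2=\sum_j(1+j)^{2s}|f_j|^2$. For $s>1/2$, the series with $|f|_s<\infty$ form a Banach algebra whose characters are the evaluations on the closed unit disc. Thus $\pi=1/c$ belongs to this algebra for $s=b_1$. The class $\mathcal C_\beta$ is compact in $|\cdot|_{b_1}$ and inversion is continuous, so $|\pi|_{b_1}\le C$.

Let $\pi^\circ$ be the Yule--Walker polynomial of order $k_n$ for $\gamma(h)=\sum_jc_jc_{j+h}$. Among polynomials $f$ of degree at most $k_n$ with $f_0=1$, it minimizes $|fc|_0^2=1+|(f-\pi)c|_0^2$. Comparison with the truncation of $\pi$ gives $|\pi^\circ-\pi|_0\le Ck_n^{-b_1}$. Splitting the coefficients at $k_n$ then gives $|\pi^\circ-\pi|_{b_2}\le C\delta_n$, a bound of the type due to Baxter (1962). The series $d=\pi^\circ c-1$ therefore has $d_0=0$ and
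\begin{align}\label{d}
|d_j|\le C\delta_n(1+j)^{-b_2},\qquad\sum_{j\ge m}|d_j|\le C\delta_n(1+m)^{1/2-b_2}.
\end{align}
Write $\pi^\circ(B)u_t=\epsilon_t+w_t$, where now $w_t=d(B)\epsilon_t$. The $q_0$th absolute moment is subadditive over independent symmetric summands. Hence
\begin{align}\label{mom}
\E|w_t|^{q_0}\le C\delta_n^{q_0},\qquad\E|u_t|^{q_0}\le C .
\end{align}

For $0\le h\le k_n$, write $\sum_{t\le n-h}u_tu_{t+h}=\sum_{s,s'\le n}\gamma_{ss'}\epsilon_s\epsilon_{s'}$. By A3 and the Cauchy--Schwarz inequality,
\[
|\gamma_{ss'}|\le C(1+|h+s-s'|)^{-b},\qquad|\gamma_{ss}-\gamma(h)|\le C\big(1+(n-h-s)_+\big)^{-2b}.
\]
Condition on the $|\epsilon_s|$, take the second moment over the signs, and use the subadditivity of $x^{q_0/2}$. Since $bq_0>1$, this shows that the off-diagonal sum has $q_0$th absolute moment at most $Cn$. Subadditivity also gives $\E|\sum_s(\gamma_{ss}-\gamma(h))\epsilon_s^2|^{q_0/2}\le Ck_n$.

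By Theorem \ref{T1} and Lemma \ref{L4}(a), $\max_t|\hat u_t-u_t|=O_p(n^{-1/2})$. By \eqref{mom}, $\sum_t|u_t|=O_p(n+n^{1/q_0})$. Altogether,
\[
\max_{h\le k_n}\Big|\hat\gamma(h)-\gamma(h)\sum_{s\le n}\epsilon_s^2\Big|=O_p(k_n^Cn^{1/q_0}).
\]
We have $a_n^2/\sum_s\epsilon_s^2=O_p(1)$, and the Toeplitz matrices of $\gamma$ have eigenvalues at least $\kappa^2$. Since $q_0$ may be arbitrarily close to $\alpha$, it follows that $\sum_j|\hat\pi_j-\pi_j^\circ|=O_p(n^{-1/\alpha+\eta})$ for every $\eta>0$. Put $q_1=\min(1,q_0)$, so that $q_1/\alpha>1/2$. Then
\begin{align}\label{pihat}
\sum_{t\le n}\min\big(1,|(\hat\pi-\pi^\circ)(B)u_t|\big)\le k_n\max_j|\hat\pi_j-\pi_j^\circ|^{q_1}\sum_{t\le n}|u_t|^{q_1}=o_p(n^{1/2}).
\end{align}
Put $\mu_t=(\hat\Phi-\Phi)^\T\hat{\mathbf x}_t$. Since $G\hat{\mathbf x}_t=(\hat\pi c)(B)Z_t$, we also have
\begin{align}\label{xhat}
\max_t|G\hat{\mathbf x}_t-Z_t|=O_p(\delta_n),\qquad\max_t|\mu_t|=O_p(n^{-1/2}).
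\end{align}
Finally, $e_t=\epsilon_t+w_t-\mu_t+(\hat\pi-\pi^\circ)(B)u_t$. By \eqref{mom}--\eqref{xhat}, $\hat\sigma_1\overset p\to\sigma_1$ and $\hat\sigma_2\overset p\to\sigma_2$.

\emph{Step 2: linearizing the clipped sums.} There are $N\asymp\log n$ blocks $J$ in \eqref{score}. We show that, for nonrandom $\vt$,
\begin{align}\label{lin}
\sum_J\Big|H_J\big((e^{i\vt t}\psi(e_t))_t\big)-\sum_{t\in J}e^{i\vt t}\{\psi(\epsilon_t)-\psi'(\epsilon_t)\mu_t\}\Big|=o_p(n^{1/2}).
\end{align}
Let $y_t=e^{i\vt t}\psi(\epsilon_t+w_t)$. Setting $\epsilon_s$ to zero changes $y_s$ by at most $2\sup|\psi|$. For $t>s$, it changes $y_t$ by at most $|\epsilon_s||d_{t-s}|\sup|\psi'|$. Apply Lemma \ref{L2} to the sequence $d_j\sup|\psi'|$, with $b_2+1/2$ in place of $\beta$ and with $K=C\delta_n$. By \eqref{d}, it gives $\sum_\ell V_\ell\le C\delta_n^{\alpha/2}$.

By symmetry, $\E H_I(y)=0$. The Efron--Stein inequality gives $\E|H_I(y)|^2\le C2^\ell+2V_\ell\tau_\ell^2$ at level $\ell$. Recalling that $\lambda=\log n$, we obtain, for each $t$,
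\begin{align}\label{rare}
P(t\text{ is nearly clipped for }y)\le C\sum_\ell(\lambda^{-2}\omega_\ell^{-2}+V_\ell)\le C\lambda^{-2}.
\end{align}

Put $M_J=\sum_{t\in J}e^{i\vt t}\psi(\epsilon_t)$ and $\Delta_J=H_J(y)-M_J$. We set $\epsilon_s$ to zero in two stages, changing first $y_s$ and then the later $y_t$. Suppose that $s\in J$ is not nearly clipped. Since $\lambda\to\infty$, Lemma \ref{L1}(b) and (c) show that the first stage changes $H_J$ by exactly the change in $y_s$. Moreover, $|\psi(\epsilon_s+w_s)-\psi(w_s)-\psi(\epsilon_s)|\le C\min(1,|w_s|)$. In all cases, therefore,
\[
|\Delta_J-\Delta_J^{(s)}|\le C\,I(s\in J)\big\{\min(1,|w_s|)+I(s\text{ is nearly clipped})\big\}+D_{J,s}(|\epsilon_s|).
\]
Since $\E\Delta_J=0$, a second use of the Efron--Stein inequality gives
\[
\E|\Delta_J|^2\le C|J|(\delta_n^{q_0}+\lambda^{-2})+C\tau_{\ell_*}^2\delta_n^{\alpha/2}\le C|J|\lambda^{-2}.
\]
Hence $\sum_J|\Delta_J|=O_p((nN)^{1/2}/\lambda)=o_p(n^{1/2})$.

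Next let $y_t'=e^{i\vt t}\psi(\epsilon_t+w_t-\mu_t)$. By \eqref{xhat}, with probability tending to one, $\sum_{t\in I}|y_t'-y_t|\le\tau_\ell/2$ for all blocks of all levels. Lemma \ref{L1}(b), (c) and \eqref{rare} then give
\[
\sum_J\Big|H_J(y')-H_J(y)-\sum_{t\in J}(y_t'-y_t)\Big|=O_p(n^{-1/2})\,O_p(n\lambda^{-2})=o_p(n^{1/2}).
\]
By A4,
\[
|y_t'-y_t+e^{i\vt t}\psi'(\epsilon_t)\mu_t|\le C|\mu_t|\min(1,|w_t|)+C\mu_t^2,
\]
and the sum of these errors is $o_p(n^{1/2})$. By Lemma \ref{L1}(a) and \eqref{pihat}, replacing $y'_t$ by $e^{i\vt t}\psi(e_t)$ costs another $o_p(n^{1/2})$ in total. This proves \eqref{lin}.

\emph{Step 3: the expansion.} Let $t_J$ be the first point of $J$, and let $P_\theta$ be the projection on the coordinates belonging to $\theta$. By \eqref{xhat} and summation of geometric series,
\[
\frac1{|J|}\sum_{t\in J}e^{-i\vt_\theta t}G\hat{\mathbf x}_t=P_\theta A_{t_J}+R_{\theta J},\qquad|R_{\theta J}|\le C\osc_JA+O_p(\delta_n),
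\]
uniformly in $J$. Lemma \ref{L4}(a) gives $\sum_J|R_{\theta J}|=O_p(N^{1-1/q})$. Hoeffding's inequality gives $\max_J|M_J|=O_p((nN^{-1}\log N)^{1/2})$. Since $q<2$,
\[
\sum_J|R_{\theta J}|\big(|M_J|+|J|\max_t|\mu_t|\big)=o_p(n^{1/2}).
\]
Define $\check Z_t^\theta=e^{i\vt_\theta t}A^\theta_{t_J}$ for $t\in J$, and $\check Z_t=0$ after the last block. Then \eqref{lin} yields
\[
GS_n=\sum_{t\le n}\check Z_t\{\psi(\epsilon_t)-\psi'(\epsilon_t)\mu_t\}+o_p(n^{1/2}).
\]
For nonrandom frequencies, both $Z_t$ and $\check Z_t$ depend only on innovations before time $t$, and $\sum_t|\check Z_t-Z_t|^2=o_p(n)$. Lenglart's inequality for martingales gives
\[
\sum_t(\check Z_t-Z_t)\psi(\epsilon_t)=o_p(n^{1/2}),\qquad\sum_tZ_tZ_t^*\{\psi'(\epsilon_t)-\sigma_1\}=o_p(n).
\]
Put $\hat h=(G^*)^{-1}(\hat\Phi-\Phi)=O_p(n^{-1/2})$, so that $\mu_t=(G\hat{\mathbf x}_t)^*\hat h$. We obtain
\[
GS_n=\sum_tZ_t\psi(\epsilon_t)-\sigma_1\Big(\sum_tZ_tZ_t^*\Big)\hat h+o_p(n^{1/2}).
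\]
The two main terms are $G$ times a real vector. By \eqref{conj}, the same expansion holds for $G\operatorname{Re}S_n$. Insert it in \eqref{onestep}, and use \eqref{xhat} and Lemma \ref{L4}(c). The terms in $\hat h$ cancel, leaving
\begin{align}\label{final}
(G^*)^{-1}(\hat\Phi^{(1)}-\Phi)=\Big(\sigma_1\sum_tZ_tZ_t^*\Big)^{-1}\sum_tZ_t\psi(\epsilon_t)+o_p(n^{-1/2}).
\end{align}
By \eqref{G} and \eqref{conj}, this is \eqref{oracle}.

\emph{Step 4: the Wald statistic.} By \eqref{final}, the left side of \eqref{wald} equals
\begin{align}\label{quad}
\sigma_2^{-1}\Big(\sum_tZ_t\psi(\epsilon_t)\Big)^*\Big(\sum_tZ_tZ_t^*\Big)^{-1}\Big(\sum_tZ_t\psi(\epsilon_t)\Big)+o_p(1).
\end{align}
As in Knight (1989), the limit comes from the asymptotic independence of the large shocks and the bounded scores. Let $Z_t^\dagger=G\tilde{\mathbf x}_t^\dagger$ be built from $\epsilon_t^\dagger=\epsilon_tI(|\epsilon_t|>a_n/\log n)$ in place of $\epsilon_t$. By \eqref{rec}, Doob's inequality and \eqref{RV},
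\[
\E\max_t|Z_t-Z_t^\dagger|^2\le C(\log n)^{-2}\,n\bar F(a_n/\log n)\to0 .
\]
Lenglart's inequality lets us replace $Z_t$ by $Z_t^\dagger$ in \eqref{quad}. We may also delete the $O_p(\log^2n)$ times with $\epsilon_t^\dagger\ne0$.

Condition on $(\epsilon_t^\dagger)_{t\le n}$. The remaining $\psi(\epsilon_t)$ are then i.i.d., bounded and centered, with variance tending to $\sigma_2$. The matrix $G$ cancels from \eqref{quad}, and the real regressors $\tilde{\mathbf x}^\dagger_t$ are fixed. Their largest leverage is $O_p(1/n)$, by Lemma \ref{L4}(a) and (c). The Lindeberg--Feller theorem gives \eqref{wald}. The bound on the diameter follows from \eqref{conj}, \eqref{xhat} and Lemma \ref{L4}(c). \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Math. Scand.} 10.
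\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Blough, S. R. (1992). The relationship between power and level for generic unit root tests in finite samples. \emph{J. Appl. Econometrics} 7.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cavaliere, G. and Georgiev, I. (2013). Exploiting infinite variance through dummy variables in nonstationary autoregressions. \emph{Econometric Theory} 29.
\item Cavaliere, G., Georgiev, I. and Taylor, A. M. R. (2016). Sieve-based inference for infinite-variance linear processes. \emph{Ann. Statist.} 44.
\item Cavaliere, G., Georgiev, I. and Taylor, A. M. R. (2018). Unit root inference for non-stationary linear processes driven by infinite variance innovations. \emph{Econometric Theory} 34.
\item Chan, N. H., Peng, L. and Qi, Y. (2006). Quantile inference for near-integrated autoregressive time series with infinite variance. \emph{Statist. Sinica} 16.
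\item Chan, N. H. and Tran, L. T. (1989). On the first-order autoregressive process with infinite variance. \emph{Econometric Theory} 5.
\item Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16.
\item Chan, N. H. and Zhang, R.-M. (2009). Quantile inference for near-integrated autoregressive time series under infinite variance and strong dependence. \emph{Stochastic Process. Appl.} 119.
\item Chan, N. H. and Zhang, R.-M. (2012). Non-stationary autoregressive processes with infinite variance. \emph{J. Time Series Anal.} 33.
\item Cochrane, J. H. (1991). A critique of the application of unit root tests. \emph{J. Econom. Dynam. Control} 15.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29.
\item Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. \emph{Econometric Theory} 12.
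\item Honda, T. (2009). A limit theorem for sums of bounded functionals of linear processes without finite mean. \emph{Probab. Math. Statist.} 29.
\item Hsing, T. (1999). On the asymptotic distributions of partial sums of functionals of infinite-variance moving averages. \emph{Ann. Probab.} 27.
\item Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canad. J. Statist.} 17.
\item Knight, K. (1991). Limit theory for M-estimates in an integrated infinite variance process. \emph{Econometric Theory} 7.
\item Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics}, 2nd ed. Springer.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Liu, H., Xiong, Y. and Xu, F. (2023). Limit theorems for functionals of long memory linear processes with infinite variance. arXiv:2304.02528.
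\item Phillips, P. C. B. (1990). Time series regression with a unit root and infinite-variance errors. \emph{Econometric Theory} 6.
\item Resnick, S. I. (1986). Point processes, regular variation and weak convergence. \emph{Adv. Appl. Probab.} 18.
\item Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. \emph{J. Amer. Statist. Assoc.} 85.
\item Samarakoon, D. M. M. and Knight, K. (2009). A note on unit root tests with infinite variance noise. \emph{Econometric Rev.} 28.
\item Sohrabi, M. and Zarepour, M. (2015). Asymptotic theory for M-estimates in unstable AR($p$) processes with infinite variance innovations. arXiv:1506.05830.
\item Surgailis, D. (2002). Stable limits of empirical processes of moving averages with infinite variance. \emph{Stochastic Process. Appl.} 100.
\end{list}}

\end{document}
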